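\documentclass[aps,floats]{revtex4-2}
\usepackage{amsmath,amssymb}

\begin{document}

\def\E{\mathbb{E}}
\def\Var{\mathop{\rm Var}\nolimits}
\def\TV{d_{TV}}

\title{Optimal noising times in diffusion models for image generation: \\
$\frac{1}{12}\ln N$ for whitened log-concave data, \\
and an example with a Poincar\'e inequality that requires $\frac{1}{11}\ln N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the exact backward Ornstein-Uhlenbeck dynamics is started from pure noise at time $t$, it reconstructs the distribution of the $N$ pixels with an error that was shown by Monthus to decay as $e^{-2t}$ at fixed $N$, twice as fast as the forward relaxation. We study how far this gain can be pushed uniformly in $N$, in total variation, when the moments of the data of degree smaller than $m$ are those of the noise. Two cases are considered. (i) For log-concave data with bounded covariance and bounded mean per pixel, the worst-case error beyond a constant time is of order $\min(1,\sqrt N e^{-2mt})$. For whitened log-concave data ($m=3$), the time $\frac{1}{12}\ln N+O(1)$ is thus always sufficient and sometimes necessary, whereas the standard bound asks for $\frac12\ln N$. (ii) For $m\geq3$, log-concavity cannot be replaced by a dimension-free Poincar\'e inequality. We construct data satisfying such an inequality whose forward dynamics mixes at time $\frac{\ln N}{2m}$, but whose reconstruction takes the time $\frac{\ln N}{3m+2}+O(\ln\ln N)$ instead of $\frac{\ln N}{4m}$.
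\end{abstract}

\maketitle

\section{Introduction}

A generative Markov model destroys images by a forward dynamics during a time $t$, and then runs the time-reversed dynamics from pure noise. Since the forward dynamics has not fully reached its steady state at time $t$, the reconstructed distribution $B_t$ differs from the data distribution $P$, even if the backward dynamics is known exactly. Monthus \cite{monthus} analyzed this difference with the spectral decomposition of the forward generator. For the Ornstein-Uhlenbeck process, in units where the spectral gap and the variance of the noise are unity, her result for a fixed number $N$ of pixels is
\begin{equation}
B_t(X)-P(X)\ \mathop{\simeq}_{t\to+\infty}\ e^{-2t}\,P(X)\sum_{n=1}^N b_n\,(b_n-X_n)
\label{monthus}
\end{equation}
where $b_n$ is the mean of the pixel $n$. The exponent is twice the forward one. Moreover the amplitude vanishes when the data are centered, so one can hope for larger exponents when more moments of the data agree with those of the noise. This leads to the question studied here: how much noising time does this mechanism save when $N$ is large, and for which data?

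Most rigorous analyses bound the backward error by the forward distance to equilibrium \cite{chen,benton}, which gives the sufficient time $\frac12\ln N+O(1)$ for whitened data. The recent work \cite{gmrr} uses a Poincar\'e inequality to reduce the effect of errors on the score, but keeps this treatment of the initialization. The lower bounds of \cite{bresar} concern the forward dynamics. The additional contraction due to the backward dynamics has been used under functional inequalities \cite{proximal} and under convexity conditions \cite{gao,gentiloni}, with contraction factors that do not improve with the number of matched moments. Exact formulas are available for Gaussian data \cite{pierret,hurault}, and the regime of many pixels has been studied with the methods of statistical physics in \cite{biroli,monthusLD}.

We assume that the moments of degree smaller than $m$ are those of the noise. For log-concave data, we show that the worst-case reconstruction time is $\frac{\ln N}{4m}+O(1)$. At this time the noised data may still be almost singular with respect to pure noise, so this result cannot be obtained through the forward distance. We then construct, for $m\geq3$, data with a dimension-free Poincar\'e inequality for which the time is $\frac{\ln N}{3m+2}$ to leading order. Before that time, the backward dynamics produces almost only images that have a stretched-exponentially small probability in the data. To our knowledge, neither time scale has been established before in these settings.

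The notations and the precise statements are given in section \ref{sec_general}. The upper bound for log-concave data is proved in section \ref{sec_logconcave}, and the matching lower bound in section \ref{sec_product}. Section \ref{sec_poincare} is devoted to the example with a Poincar\'e inequality, and section \ref{sec_conclusion} collects the conclusions.

\section{Reconstructed distribution for a large number of pixels}
\label{sec_general}

In this section, we describe the model, state the two results, and list the known inequalities used in the proofs.

\subsection{Forward and backward propagators}

The steady state $P_*$ is the standard Gaussian distribution on $\mathbb R^N$. We write $\E$ for the average over $x$ drawn from $P_*$, and $\Vert\cdot\Vert_p$ for the corresponding $L^p$ norms. The forward dynamics acts on observables by ${\cal L}=\Delta-x\cdot\nabla$. This is the process of \cite{monthus} in the variables $\omega t$ and $\sqrt{2\omega}\,x$. With
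\begin{equation}
\rho=e^{-t},\qquad \sigma^2=1-\rho^2
\end{equation}
the forward propagator from the image $X$ to the configuration $x$ has the following density with respect to $P_*$
\begin{equation}
k_t(x,X)=\sigma^{-N}\exp\left(\frac{2\rho\,x\cdot X-\rho^2|x|^2-\rho^2|X|^2}{2\sigma^2}\right)
\label{kernel}
\end{equation}
For the data distribution $P$, the forward density, the backward propagator and the reconstructed distribution are
\begin{equation}
f_t(x)=\int k_t(x,X)P(dX),\qquad P_{t,x}(dX)=\frac{k_t(x,X)}{f_t(x)}P(dX),\qquad B_t=\E\,P_{t,x}
\label{defB}
\end{equation}
In \cite{monthus}, $P$ and $B_t$ are called $P^{ini}$ and $B^{[0,t]}$.

The error is the total variation distance $\TV(B_t,P)=\sup_{\cal E}|B_t({\cal E})-P({\cal E})|$. For a fixed accuracy in $]0,1[$, the reconstruction time is the time after which the error stays below this accuracy.

\subsection{Statement of the results}

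For an integer $m\geq1$, let ${\cal M}_m$ be the set of distributions $P$ on $\mathbb R^N$ such that every polynomial of degree smaller than $m$ has the same average under $P$ and $P_*$, and whose mean $b$ and covariance matrix satisfy $|b|\leq\sqrt N$ and $\Vert{\rm Cov}\,P\Vert\leq2$. Here $\Vert\cdot\Vert$ is the operator norm. The set ${\cal M}_3$ consists exactly of the whitened distributions, with zero mean and identity covariance.

A distribution is log-concave if it has a density $e^{-V}$ with $V:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ convex. Any such distribution can be whitened by an affine map. The Poincar\'e constant $C_{Poi}(P)$ is the smallest $\lambda$ such that $\Var_PF\leq\lambda\int|\nabla F|^2dP$ for all smooth $F$. Unless stated otherwise, the positive constants $c$, $C$, $t_0$ and the meaning of `large $N$' depend only on $m$.

\medskip

{\bf Result 1 (log-concave data).} {\it Let $m\geq1$ and $u=\sqrt Ne^{-2mt}$.

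(i) For all $N$, all $t>0$ and every log-concave $P\in{\cal M}_m$,
\begin{equation}
\TV(B_t,P)\leq Cu
\label{res1up}
\end{equation}

(ii) There is a log-concave distribution $\nu$ on $\mathbb R$ such that $P_0=\nu^{\otimes N}$ belongs to ${\cal M}_m$, and such that its reconstruction $B_t^0$ satisfies, for all $N$ and all $t\geq t_0$,}
\begin{equation}
\TV(B^0_t,P_0)\geq\max\left(c\min(1,u),\ 1-\frac{C}{u^2}\right)
\label{res1low}
\end{equation}

\medskip

{\bf Result 2 (data with a Poincar\'e inequality).} {\it Let $m\geq3$, and let $P_0$ be the product distribution of Result 1, as constructed in section \ref{sec_product}.

(i) For large $N$, there is $P\in{\cal M}_m$ with $C_{Poi}(P)\leq48$ and $P\geq(1-e^{-cN^{1/3}})P_0$ such that
\begin{equation}
\TV(B_t,P)\geq1-CN^{-1/3}\qquad\text{for all}\quad t_0\leq t\leq\frac{\ln N}{3m+2}-C
\label{res2low}
\end{equation}

(ii) Conversely, let $P$ be any distribution with $C_{Poi}(P)\leq\lambda$ and $P\geq(1-\epsilon)P_0$, where $0<\epsilon\leq\frac12$. If $N$ is large enough in terms of $m$ and $\lambda$, then}
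\begin{equation}
\TV(B_t,P)\leq C\left(\sqrt\epsilon+N^{-1/22}\right)\qquad\text{\it for all}\quad t\geq\frac{\ln N}{3m+2}+\ln\ln N
\label{res2up}
\end{equation}

\medskip

Part (ii) of Result 2 applies to the example of part (i), whose error therefore drops from nearly one to nearly zero within a window of width $O(\ln\ln N)$ around $\frac{\ln N}{3m+2}$.

\subsection{Reminder on the inequalities that will be used}

(a) The Kannan-Lov\'asz-Simonovits inequality states that every log-concave $Q$ satisfies
\begin{equation}
C_{Poi}(Q)\leq C\,\Vert{\rm Cov}\,Q\Vert
\label{kls}
\end{equation}
with a universal constant. This is Theorem 1.1 of the recent paper of Bizeul, Klartag and Lehec \cite{bkl}, which builds on a criterion of Song and Zhang (see also \cite{bala}). It is used only for Result 1(i).

(b) The following facts are classical \cite{bgl}. If $Q$ has a density $e^{-V}$ with $V-\frac s2|X|^2$ convex, then $\Vert{\rm Cov}\,Q\Vert\leq C_{Poi}(Q)\leq1/s$ (Brascamp-Lieb). Under $P_*$, a 1-Lipschitz function lies below its median by more than $s$ with probability at most $e^{-s^2/2}$. If $C_{Poi}(Q)\leq\lambda$ and $Q({\cal T})\geq\frac14$, the distance to the set ${\cal T}$ exceeds $s$ with $Q$-probability at most $Ce^{-cs/\sqrt\lambda}$ (Gromov-Milman). Finally $\Vert e^{\cal L}F\Vert_4\leq\Vert F\Vert_2$ (hypercontractivity).

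(c) Let $x'$ be an independent copy of $x$. Pisier's inequality \cite{pisier}, for a vector-valued function $F$ and a convex function $\Psi$, and the bound \cite{tropp} for fixed symmetric $N\times N$ matrices $M_n$ read
\begin{equation}
\E\,\Psi(F-\E F)\leq\E\,\Psi\Big(\frac\pi2\sum_nx'_n\partial_nF(x)\Big),\qquad
\E\Big\Vert\sum_nx_n'M_n\Big\Vert\leq\sqrt{2\ln(2N)}\ \Big\Vert\sum_nM_n^2\Big\Vert^{1/2}
\label{pisier}
\end{equation}

(d) Let $x_s=sx+\sqrt{1-s^2}\,x'$. For smooth functions with polynomially bounded derivatives, Gaussian integration by parts gives $\frac{d}{ds}\E[F(x)G(x_s)]=\E[\nabla F(x)\cdot\nabla G(x_s)]$. The Taylor formula between $s=0$ and $s=1$ then yields the expansion \cite{houdre}
\begin{equation}
\E[FG]=\sum_{r=0}^{m-1}\frac{1}{r!}\,\E\nabla^rF\cdot\E\nabla^rG+\int_0^1ds\,\frac{(1-s)^{m-1}}{(m-1)!}\,\E\left[\nabla^mF(x)\cdot\nabla^mG(x_s)\right]
\label{taylor}
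\end{equation}

\section{Convergence of the backward dynamics for log-concave data}
\label{sec_logconcave}

In this section, we prove Result 1(i) for a log-concave $P\in{\cal M}_m$. It is enough to consider $t\geq1$. The distributions $P_{t,x}$ are those of Eldan's stochastic localization \cite{eldan}. Here however $x$ is drawn from $P_*$ and not from $f_tP_*$, so the usual martingale estimates on their covariance do not apply. We will control this covariance and the reconstruction error together, by continuity from $t=+\infty$.

For a tensor $T$, we write $|T|$ for the square root of the sum of its squared entries. If $T$ has $i+j$ indices, $\Vert T\Vert_{i,j}$ is its operator norm as an $N^i\times N^j$ matrix. In particular $|T|\leq\sqrt N\,\Vert T\Vert_{1,j}$.

\subsection{Equations of motion}

Let $a=a(t,x)$, $A=A(t,x)$ and $\kappa_j=\kappa_j(t,x)$ be the mean, the covariance matrix and the cumulant tensors of $P_{t,x}$. By Eq. \ref{kernel}, a displacement $\delta x$ multiplies $P_{t,x}$ by $e^{\rho\,\delta x\cdot X/\sigma^2}$, up to normalization. The derivatives of $\phi_t=\ln f_t$ are therefore
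\begin{equation}
\nabla\phi_t=\frac{\rho}{\sigma^2}(a-\rho x),\qquad\nabla^2\phi_t=\frac{\rho^2}{\sigma^4}(A-\sigma^2{\rm Id}),\qquad\nabla^j\phi_t=\frac{\rho^j}{\sigma^{2j}}\kappa_j\quad(j\geq3)
\label{dphi}
\end{equation}
For a measurable observable $h$ of at most polynomial growth, let $h_t(x)=\int h\,dP_{t,x}$, so that $\int h\,dB_t=\E h_t$.

We first check integrability, with constants that may depend on $P$. The exponent $(2\rho x\cdot X-\rho^2|X|^2)/(2\sigma^2)$ is at most $|x|^2/(2\sigma^2)$, and its average under $P$ is at least $-{\rm const}\,(1+|x|)$. Jensen's inequality gives $dP_{t,x}/dP\leq e^{{\rm const}(1+|x|^2)}$ uniformly in $t\geq1$. Since $P$ has an exponential moment, each moment of $P_{t,x}$ is bounded by a polynomial in $|x|$, uniformly in $t\geq1$. This justifies the differentiations, the integrations by parts and the limits under $\E$ below. In particular $\E h_t\to\int h\,dP$ for $t\to+\infty$.

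Both $f_t$ and $f_th_t$ solve $\partial_tF={\cal L}F$. Hence
\begin{equation}
\partial_t\phi_t={\cal L}\phi_t+|\nabla\phi_t|^2,\qquad\partial_th_t={\cal L}h_t+2\nabla h_t\cdot\nabla\phi_t
\end{equation}
Using $\E{\cal L}F=0$ and $\nabla^j{\cal L}=({\cal L}-j)\nabla^j$, one obtains
\begin{equation}
\frac{d}{dt}\int h\,dB_t=2\,\E[\nabla h_t\cdot\nabla\phi_t]
\label{dB}
\end{equation}
and $\frac{d}{dt}\left(e^{jt}\E\nabla^j\phi_t\right)=e^{jt}\,\E\nabla^j|\nabla\phi_t|^2$. By Eq. \ref{dphi}, $e^{jt}\E\nabla^j\phi_t$ tends to the difference between the cumulants of order $j$ of $P$ and of $P_*$. This difference vanishes for $j<m$, so that
\begin{equation}
\E\nabla^j\phi_t=-\int_t^{+\infty}ds\,e^{j(s-t)}\,\E\nabla^j|\nabla\phi_s|^2\qquad\text{for}\quad1\leq j<m
\label{duhamel}
\end{equation}

\subsection{Bounds on the derivatives in terms of the covariance matrix $A$}

The distribution $Q=P_{t,x}$ is log-concave, so its Poincar\'e constant $\lambda$ is at most $C\Vert A\Vert$ by Eq. \ref{kls}. Derivatives of tilted averages play a central role in \cite{bkl}. We need only the elementary bounds that follow from the Poincar\'e inequality.

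Let $\Lambda(y)=\ln\int e^{y\cdot X}dQ$, and let ${\cal A}_j(X)$ be the Appell tensor $\nabla_y^je^{y\cdot X-\Lambda(y)}$ at $y=0$. For $j\geq1$ and a symmetric tensor $T$, the polynomial $T\cdot{\cal A}_j$ has zero average under $Q$. Its derivative with respect to $X_n$ is $j\,T_n\cdot{\cal A}_{j-1}$, where $T_n$ is the slice of $T$ with first index $n$. Applying the Poincar\'e inequality $j$ times gives
\begin{equation}
\int(T\cdot{\cal A}_j)^2dQ\leq(j!)^2\lambda^j|T|^2
\label{appell}
\end{equation}
Since $\nabla^jh_t=(\rho/\sigma^2)^j\int h\,{\cal A}_j\,dQ$, the Cauchy-Schwarz inequality yields
\begin{equation}
|\nabla^jh_t(x)|\leq C\rho^j\,\Vert A\Vert^{j/2}\sqrt{\Var_{P_{t,x}}h}
\label{dh}
\end{equation}
Here and below only orders up to $3m$ occur, so the constants depend only on $m$.

By Eq. \ref{appell}, the tensors $M_{ij}=\int{\cal A}_i\otimes{\cal A}_j\,dQ$ satisfy $\Vert M_{ij}\Vert_{i,j}\leq i!\,j!\,\lambda^{(i+j)/2}$. Averaging the product of the generating functions at $y$ and at $z$ gives
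\begin{equation}
\Lambda(y+z)-\Lambda(y)-\Lambda(z)=\ln\Big[1+\sum_{i,j\geq1}\frac{M_{ij}\cdot(y^{\otimes i}\otimes z^{\otimes j})}{i!\,j!}\Big]
\end{equation}
Compare the terms of degree $i$ in $y$ and $j$ in $z$. The cumulant $\kappa_{i+j}$ is a finite linear combination of tensor products of matrices $M_{i'j'}$, symmetrized separately in the row indices and in the column indices. Operator norms are multiplicative under tensor products and do not increase under symmetrization. For $i,j\geq1$ we obtain, using Eq. \ref{dphi},
\begin{equation}
\Vert\kappa_{i+j}\Vert_{i,j}\leq C\Vert A\Vert^{(i+j)/2},\qquad\Vert\nabla^{i+j}\phi_t\Vert_{i,j}\leq C\rho^{i+j}\,(1+\Vert A\Vert)^{(i+j)/2}
\label{flat}
\end{equation}

\subsection{Reconstruction error under a provisional hypothesis}

Let $S(t)$ be the maximum over unit vectors $\theta$ of $\int[\theta\cdot(X-b)]^2dB_t$. Throughout this subsection, we assume for some $t_1\geq1$ that
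\begin{equation}
S(t)\leq3\quad\text{and}\quad\E\Vert A\Vert\leq4\qquad\text{for all}\quad t\geq t_1
\label{hyp}
\end{equation}
and we consider times $t\geq t_1$. The constants do not depend on $t_1$.

\subsubsection{Moments of the covariance matrix}

Since $\nabla A=(\rho/\sigma^2)\kappa_3$, Eq. \ref{flat} shows that the gradient of $\Vert A\Vert$ is at most $C\rho\Vert A\Vert^{3/2}$. So $\Vert A\Vert^{-1/2}$ is a $C\rho$-Lipschitz function of $x$. By Eq. \ref{hyp}, one has $\Vert A\Vert\leq8$ with probability at least $\frac12$. Gaussian concentration then gives $P_*(\Vert A\Vert>32)\leq e^{-c/\rho^2}$. Moreover $\Vert A\Vert\leq\rho^{-2}$ everywhere by the Brascamp-Lieb inequality. For each $p\geq1$, it follows that
\begin{equation}
\E\Vert A\Vert^p\leq32^p+\rho^{-2p}e^{-c/\rho^2}\leq C_p
\label{momA}
\end{equation}

Let $\Phi_j(t)=|\E\nabla^j\phi_t|$. Eqs \ref{flat} and \ref{momA} give
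\begin{equation}
\Phi_j\leq\Vert\nabla^j\phi_t\Vert_2\leq C\sqrt N\rho^j\quad(j\geq2),\qquad\Phi_1=\frac{\rho}{\sigma^2}|\E a|\leq C\sqrt N\rho
\label{direct}
\end{equation}
where the last bound uses $|\E a-b|^2\leq S(t)$. We introduce
\begin{equation}
D(t)=\sqrt N\rho^{2m}+\sum_{1\leq j<m}\rho^j\,\Phi_j(t)
\end{equation}
By Eq. \ref{direct}, the bound $\rho^j\Phi_j\leq CD$ holds for all $1\leq j\leq2m$.

\subsubsection{Estimate for the terms that involve the gradient of $\phi_t$}

Let $G(x)$ be a tensor with $k\geq0$ indices. Suppose that for $1\leq i\leq m+1$ the function $\Vert\nabla^iG\Vert_{k,i}$, where the $i$ derivative indices label the columns, has $L^2$ norm at most $\Gamma\rho^i$. Then for $0\leq l<m$
\begin{equation}
\Big|\,\E\sum_n\partial_nG\otimes\partial_n\nabla^l\phi_t\,\Big|\leq C\,\Gamma\rho^{-l}D(t)
\label{key}
\end{equation}
To prove this, apply Eq. \ref{taylor} to each entry and sum over $n$. The term of order $r$ is, up to the factor $1/r!$, the matrix product of $\E\nabla^{r+1}G$ with $\E\nabla^{l+r+1}\phi_t$. Its norm is at most $\Gamma\rho^{r+1}\Phi_{l+r+1}\leq C\Gamma\rho^{-l}D$. By Cauchy-Schwarz and Eq. \ref{direct}, the remainder is at most $\Gamma\rho^{m+1}\,C\sqrt N\rho^{l+m+1}\leq C\Gamma D$.

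\subsubsection{Components of $\phi_t$ of degree smaller than $m$}

For $1\leq j<m$, the Leibniz rule writes $\nabla^j|\nabla\phi_t|^2$ as a sum of $2^j$ terms. Up to a permutation of the indices, each one has the form $\sum_n\partial_n\nabla^k\phi_t\otimes\partial_n\nabla^l\phi_t$ with $k+l=j$ and $k\geq l$, hence $k\geq1$. By Eqs \ref{flat} and \ref{momA}, Eq. \ref{key} applies to $G=\nabla^k\phi_t$ with $\Gamma=C\rho^k$. Each average is thus at most $CD$, and Eq. \ref{duhamel} becomes
\begin{equation}
\Phi_j(t)\leq C\int_t^{+\infty}ds\,e^{j(s-t)}D(s)\qquad\text{for}\quad1\leq j<m
\label{closed}
\end{equation}

We now show by induction that $D(t)\leq C\sqrt N\rho^i$ on $[t_1,+\infty[$ for $i=2,3,..,2m$. The case $i=2$ follows from Eq. \ref{direct}. Suppose that the bound holds for some $i<2m$. The terms of $D$ with $j<i$ are at most $C\sqrt N\rho^{i+j}$ by Eq. \ref{closed}, and those with $j\geq i$ are at most $C\sqrt N\rho^{2j}$ by Eq. \ref{direct}. All the terms of $D$ are therefore at most $C\sqrt N\rho^{i+1}$. The last step gives
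\begin{equation}
D(t)\leq C\sqrt N\rho^{2m}
\label{Dfinal}
\end{equation}

\subsubsection{Convergence of an arbitrary observable}

By Eqs \ref{dh} and \ref{momA}, Eq. \ref{key} also applies to $G=h_t$, with $k=l=0$ and $\Gamma=C\Vert\Var_{P_{t,x}}h\Vert_2^{1/2}$. Integrating Eq. \ref{dB} from $t$ to infinity and using Eq. \ref{Dfinal}, we obtain
\begin{equation}
\Big|\int h\,dB_t-\int h\,dP\Big|\leq C\sqrt Ne^{-2mt}\ \sup_{s\geq t}\Vert\Var_{P_{s,x}}h\Vert_2^{1/2}
\label{obs}
\end{equation}

\subsection{Removal of the provisional hypothesis}

Still under Eq. \ref{hyp}, choose $h=[\theta\cdot(X-b)]^2$ with a unit vector $\theta$, and let $w=\theta\cdot(a-b)$. Eq. \ref{kls} gives $\Var_{P_{t,x}}h\leq C\Vert A\Vert(\Vert A\Vert+w^2)$. One has $|\E w|\leq\sqrt3$ and $|\nabla w|\leq C\rho\Vert A\Vert$, so Pisier's inequality and Eq. \ref{momA} give $\Vert w\Vert_8\leq C$. The supremum in Eq. \ref{obs} is thus bounded, and
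\begin{equation}
S(t)\leq2+C\sqrt N\rho^{2m}
\label{Sbetter}
\end{equation}

Next, $\Vert\E A\Vert\leq S(t)$, since a variance is at most the second moment about any point. Eq. \ref{flat} gives $\Vert\sum_n(\partial_nA)^2\Vert=(\rho/\sigma^2)^2\Vert\kappa_3\Vert_{1,2}^2\leq C\rho^2\Vert A\Vert^3$. The two inequalities of Eq. \ref{pisier}, together with Eq. \ref{momA}, then yield
\begin{equation}
\E\Vert A\Vert\leq S(t)+C\rho\sqrt{\ln(2N)}
\label{Abetter}
\end{equation}

Let $t_N=\frac{\ln N}{4m}+C_1$, where $C_1\geq1$ is large enough for the last terms of Eqs \ref{Sbetter} and \ref{Abetter} to be at most $\frac12$ when $t\geq t_N$. The functions $S(t)$ and $\E\Vert A\Vert$ are continuous and tend to $\Vert{\rm Cov}\,P\Vert\leq2$, so Eq. \ref{hyp} holds for large $t_1$. Consider the smallest $t_1\geq t_N$ for which it holds. At this time we have just shown that $S\leq\frac52$ and $\E\Vert A\Vert\leq3$, so continuity forces $t_1=t_N$.

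Eq. \ref{obs} for indicator functions now gives Eq. \ref{res1up} for $t\geq t_N$. For $t\leq t_N$ one has $u\geq e^{-2mC_1}$, and Eq. \ref{res1up} holds because $\TV\leq1$. This proves Result 1(i).

\section{Lower bound from the example of independent pixels}
\label{sec_product}

In this section, we construct $P_0=\nu^{\otimes N}$ and prove Result 1(ii). For a single pixel, $p_*$ is the Gaussian density, $K_t=e^{t{\cal L}}$ is the semigroup, and $H_j$ are the monic Hermite polynomials, with $K_tH_j=\rho^jH_j$. We will use $(K_tF)'=\rho K_tF'$, and the bound $\Vert(K_tF)'\Vert_2\leq\Vert F\Vert_2$ for $t\geq1$, which follows from the Hermite expansion.

\subsection{Forward and backward dynamics for a single pixel}

Fix a smooth function $\chi$ supported in $[-1,1]$ with integral one. The distribution $\nu$ has the density
\begin{equation}
g(X)p_*(X)=p_*(X)+\frac{(-1)^m\kappa}{m!}\,\chi^{(m)}(X)
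\label{defnu}
\end{equation}
The constant $\kappa<0$ is taken close enough to zero to have $\frac12\leq g\leq\frac32$ and $[-\ln(gp_*)]''\geq\frac12$. Integration by parts gives $\int H_jd\nu=0$ for $1\leq j<m$ and $\int H_md\nu=\kappa$. So $P_0=\nu^{\otimes N}$ is log-concave, belongs to ${\cal M}_m$, and has $C_{Poi}(P_0)\leq2$.

The forward density $g_t=K_tg$ takes values in $[\frac12,\frac32]$. For $t\geq1$, the Hermite expansion and hypercontractivity give
\begin{equation}
\Vert g_t-1-\rho^mv_0\Vert_4\leq C\rho^{m+1}\qquad\text{with}\quad v_0=\frac{\kappa}{m!}H_m
\label{gt}
\end{equation}
By Eq. \ref{defB} and the symmetry of $k_t$, the reconstructed distribution has the following density with respect to $\nu$
\begin{equation}
R_t=K_t\left[\frac1{g_t}\right]=2-g_{2t}+K_t\left[\frac{(g_t-1)^2}{g_t}\right]
\end{equation}
In particular $R_t\leq2$. The function in the last bracket has $L^2$ norm at most $C\rho^{2m}$, and $K_t$ contracts its non-constant part by at least the factor $\rho$. The constant part of $R_t$ is fixed by $\int R_td\nu=1$. With $\psi=H_m-\kappa$, we obtain
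\begin{equation}
\Big\Vert R_t-1-\frac{|\kappa|}{m!}\rho^{2m}\psi\Big\Vert_2\leq C\rho^{2m+1},\qquad\Vert R_t'\Vert_2\leq C\rho^{2m}
\label{Rt}
\end{equation}

\subsection{Backward dynamics for the $N$ pixels}

The distribution $B_t^0$ has the density ${\cal R}=\prod_nR_t(X_n)$ with respect to $P_0$. Eq. \ref{Rt} gives
\begin{equation}
\int({\cal R}-1)^2dP_0\leq e^{Cu^2}-1
\label{chi2}
\end{equation}
In particular $\TV(B_t^0,P_0)\leq Cu$ for $t\geq1$, independently of section \ref{sec_logconcave}.

Consider the observable $W=N^{-1/2}\sum_n\psi(X_n)$. Under $P_0$, it has zero mean and a bounded fourth moment. Under $B_t^0$, it has a bounded variance, and its mean is at least $cu$ for $t\geq t_0$ by Eq. \ref{Rt}. Chebyshev's inequality for the event $W>cu/2$ gives $\TV(B_t^0,P_0)\geq1-C/u^2$. This is at least $\frac12$ when $u$ exceeds some constant $u_0$. For $u\leq u_0$, H\"older's inequality and Eq. \ref{chi2} give
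\begin{equation}
cu\leq\int({\cal R}-1)W\,dP_0\leq\Vert{\cal R}-1\Vert_{L^1(P_0)}^{1/2}\,\Vert{\cal R}-1\Vert_{L^2(P_0)}^{1/2}\,\Vert W\Vert_{L^4(P_0)}\leq C\sqrt{u\,\TV(B_t^0,P_0)}
\end{equation}
so that $\TV(B_t^0,P_0)\geq cu$. This proves Result 1(ii).

\subsection{Forward dynamics for the $N$ pixels}

For any function $G\geq\frac14$ with $\E G=1$, the Taylor expansion of the logarithm gives
\begin{equation}
\Big|\E\ln G+\frac12\Vert G-1\Vert_2^2\Big|\leq C\Vert G-1\Vert_4^3,\qquad\Var(\ln G)\leq C\Vert G-1\Vert_2^2
\label{log}
\end{equation}
For $t\geq t_0$, the forward density $f_t^0(x)=\prod_ng_t(x_n)$ therefore satisfies, with a constant $C_2\geq1$,
\begin{equation}
-\frac{C_2}{2}I\leq\E\ln f_t^0\leq-cI,\qquad\Var(\ln f_t^0)\leq CI,\qquad\text{where}\quad I=N\rho^{2m}
\label{f0}
\end{equation}
One also has $\Vert f_t^0-1\Vert_2^2\leq e^{CI}-1$. The forward distance to equilibrium $\E(1-f_t^0)_+$ thus tends to one if $I\to+\infty$, and to zero if $I\to0$. The forward mixing time is $\frac{\ln N}{2m}+O(1)$, which is twice the reconstruction time to leading order.

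\section{Example with a Poincar\'e inequality where the reconstruction is delayed}
\label{sec_poincare}

In this section, we prove Result 2, with $m\geq3$ and $N$ large.

The construction is guided by the following balance. By Eq. \ref{f0}, pure noise has a likelihood of order $e^{-cN\rho^{2m}}$ under the noised data. The backward dynamics will therefore favor any rare family of images whose noised version is closer to pure noise. The negative cumulant $\kappa$ can be partly compensated by displacing a fraction of order $\rho^m$ of the pixels by an amount of order $1/\rho$. This displacement has a length of order $\sqrt{N\rho^{m-2}}$, and a Poincar\'e inequality allows a probability that decays only exponentially with the length. The gain $N\rho^{2m}$ exceeds the cost $\sqrt{N\rho^{m-2}}$ as long as $N\rho^{3m+2}$ is large.

\subsection{Construction of the data distribution}

\subsubsection{Rare sparse displacements}

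Let $J=\lfloor\frac{\ln N}{3m+2}\rfloor$ and $\delta=e^{-8}|\kappa|/m!$. For $j=1,..,J$, define
\begin{equation}
p_j=\delta e^{-mj},\qquad r_j=e^j\sqrt{2p_jN}=\sqrt{2\delta Ne^{-(m-2)j}}\ \geq\sqrt{2\delta}\,N^{1/3}
\label{pr}
\end{equation}
We draw the following random variables:

(i) an index $j$ uniform in $\{1,..,J\}$, and then a vector $\xi\in\{0,1\}^N$ of independent Bernoulli variables of parameter $p_j$, conditioned on $\sum_n\xi_n\leq2p_jN$;

(ii) independently, an image $Z$ with distribution $P_0$;

(iii) independently, a variable $U$ with density $e^{-U}$ on $[0,+\infty[$.

We write ${\bf E}$ for the average over these variables. Let $\tilde P$ be the distribution of
\begin{equation}
X=Z+\min\left(1,\frac{(U-r_j)_+}{r_j}\right)e^j\,\xi
\label{defX}
\end{equation}
The event $U\leq r_j$, on which $X=Z$, is independent of $Z$. Hence
\begin{equation}
\tilde P\geq(1-\epsilon_N)P_0\geq\frac12P_0\qquad\text{with}\quad\epsilon_N=e^{-\sqrt{2\delta}N^{1/3}}
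\label{minor}
\end{equation}

\subsubsection{Poincar\'e inequality}

Integration by parts and Cauchy-Schwarz give the Hardy inequality $\int_0^\infty[G(U)-G(0)]^2e^{-U}dU\leq4\int_0^\infty G'(U)^2e^{-U}dU$. We apply it to $G(U)=F(X)$ at fixed $(j,\xi,Z)$. The conditioning on $\xi$ ensures that $|e^j\xi|\leq r_j$, so that $|\partial X/\partial U|\leq1$. Therefore
\begin{equation}
\Var_{\tilde P}F\leq2\,{\bf E}[F(X)-F(Z)]^2+2\Var_{P_0}F\leq8\int|\nabla F|^2d\tilde P+4\int|\nabla F|^2dP_0
\end{equation}
With Eq. \ref{minor}, this gives $C_{Poi}(\tilde P)\leq16$.

\subsubsection{Exact matching of the moments}

For a multi-index $\alpha$ of total degree $1\leq|\alpha|<m$, let $H_\alpha(X)=\prod_nH_{\alpha_n}(X_n)$ and $\mu_\alpha=\int H_\alpha d\tilde P$. Since $P_0\in{\cal M}_m$, one has ${\bf E}\,H_\alpha(Z+z)=\prod_nz_n^{\alpha_n}$ for every fixed vector $z$. Hence $|\mu_\alpha|\leq\epsilon_Ne^{mJ}\leq\epsilon_NN$.

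Choose bounded functions $\tau_0=1,\tau_1,..,\tau_{m-1}$ with $\int\tau_kH_l\,d\nu=\delta_{k,l}$ for $0\leq k,l<m$. This is possible because the $H_l$ are linearly independent on $[-1,1]$. The data distribution of the example is
\begin{equation}
P=\tilde P+qP_0\qquad\text{with}\quad q(X)=-\sum_{1\leq|\alpha|<m}\mu_\alpha\prod_n\tau_{\alpha_n}(X_n)
\end{equation}
It has total mass one, and $\int H_\alpha dP=0$ for $1\leq|\alpha|<m$. Each product contains fewer than $m$ non-constant factors, so that $\sup|q|\leq CN^{m+1}\epsilon_N$. For large $N$, Eq. \ref{minor} gives
\begin{equation}
\frac12\tilde P\leq P\leq\frac32\tilde P,\qquad P\geq(1-e^{-cN^{1/3}})P_0
\label{compare}
\end{equation}
So $P$ is a probability distribution in ${\cal M}_m$. The first comparison gives $C_{Poi}(P)\leq3\,C_{Poi}(\tilde P)\leq48$. The second gives $\TV(P,P_0)\leq e^{-cN^{1/3}}$, so the forward mixing time of $P$ is still $\frac{\ln N}{2m}+O(1)$.

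\subsection{Failure of the reconstruction before the time $\frac{\ln N}{3m+2}$}

Fix $t_0\leq t\leq\frac{\ln N}{3m+2}-C_3$, where $C_3\geq1$ will be chosen below. Then $I=N\rho^{2m}\geq N^{1/3}$. We focus on the index $j=\lceil t\rceil\leq J$, and write
\begin{equation}
\ell=e^{j-t}\in[1,e[\,,\qquad p=p_j=\delta\ell^{-m}\rho^m
\end{equation}

\subsubsection{Gain of likelihood for a single pixel}

A pixel drawn from $\nu$ and displaced by $e^j$ with probability $p$ has the forward density
\begin{equation}
\hat g_t(x)=(1-p)\,g_t(x)+p\,g_t(x-\ell)\,e^{\ell x-\ell^2/2}\ \geq\frac14
\end{equation}
Since $|g_t'|\leq C\rho$ and $\E g_t=1$, one has $|g_t(x)-1|\leq C\rho(1+|x|)$. With Eq. \ref{gt}, this gives, uniformly in $\ell$,
\begin{equation}
\Vert\hat g_t-1-\rho^m(v_0+v_1)\Vert_4\leq C\rho^{m+1}\qquad\text{with}\quad v_1=\delta\ell^{-m}\left(e^{\ell x-\ell^2/2}-1\right)
\end{equation}
The identity $\E[H_me^{\ell x-\ell^2/2}]=\ell^m$, the bound $\ell^2<8$ and the choice of $\delta$ yield
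\begin{equation}
\Vert v_0+v_1\Vert_2^2-\Vert v_0\Vert_2^2=\frac{2\delta\kappa}{m!}+\delta^2\ell^{-2m}\left(e^{\ell^2}-1\right)\leq-\frac{\delta|\kappa|}{m!}
\end{equation}
If $t_0$ is large enough, Eq. \ref{log} then gives $\E\ln\hat g_t-\E\ln g_t\geq c\rho^{2m}$ and $\Var(\ln\hat g_t)\leq C\rho^{2m}$.

\subsubsection{Gain of likelihood for the $N$ pixels}

Let $\hat f_t(x)=\prod_n\hat g_t(x_n)$. By Chebyshev's inequality and Eq. \ref{f0}, there is $c_2>0$ such that
\begin{equation}
f_t^0\geq e^{-C_2I}\quad\text{and}\quad\hat f_t\geq e^{c_2I}f_t^0
\label{gain}
\end{equation}
outside a set of $P_*$-probability at most $C/I$.

The function $\hat f_t$ is the forward density of $Z+e^j\xi$ without the conditioning on $\xi$. Write $\hat f_t=f^{\leq}+f^{>}$ for the contributions of $\sum_n\xi_n\leq2pN$ and of $\sum_n\xi_n>2pN$. The Chernoff bound gives $\E f^>\leq e^{-pN/3}$, so that $f^>\leq e^{-pN/6}$ outside a set of probability at most $e^{-pN/6}$. For $t_0$ large enough, $pN\geq\delta e^{-m}\rho^{-m}I\geq6C_2I$. Outside a set of probability at most $C/I$, we thus have $f^>\leq f_t^0$ and $f^\leq\geq(e^{c_2I}-1)f_t^0$.

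In Eq. \ref{defX}, the index equals the chosen $j$ and $U\geq2r_j$ with probability $e^{-2r_j}/J$. Given this event, the forward density of $X$ is at least $f^\leq$. Since $P\geq\tilde P/2$, we obtain
\begin{equation}
f_t\geq\frac{e^{-2r_j}}{2J}\left(e^{c_2I}-1\right)f_t^0
\end{equation}
By Eq. \ref{pr}, the ratio between the cost and the gain satisfies
\begin{equation}
\frac{r_j^2}{I^2}\leq\frac{2\delta}{N\rho^{3m+2}}\leq2\delta e^{-(3m+2)C_3}
\end{equation}
We choose $C_3$ so that $2r_j\leq c_2I/4$. Since $J\leq\ln N$ and $I\geq N^{1/3}$, it follows for large $N$ that
\begin{equation}
f_t\geq e^{c_2I/2}f_t^0\qquad\text{outside a set of $P_*$-probability at most }C/I
\label{takeover}
\end{equation}

\subsubsection{Consequence for the reconstructed distribution}

Let ${\cal E}$ be the set of images where $dP/dP_0\leq2$. Its complement has $P$-probability at most $2\,\TV(P,P_0)\leq2e^{-cN^{1/3}}$. On the other hand, Eq. \ref{defB} gives $P_{t,x}({\cal E})\leq2f_t^0(x)/f_t(x)$. By Eq. \ref{takeover},
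\begin{equation}
B_t({\cal E})\leq\frac CI+2e^{-c_2I/2}\leq CN^{-1/3}
\end{equation}
This proves Result 2(i).

\subsection{Success of the reconstruction after the time $\frac{\ln N}{3m+2}$}

Let now $P$ be any distribution as in Result 2(ii), and write $P=(1-\epsilon)P_0+\epsilon P_1$. Let $t\geq t_+=\frac{\ln N}{3m+2}+\ln\ln N$, and define
\begin{equation}
\rho_+=e^{-t_+},\qquad I_+=N\rho_+^{2m},\qquad L=2\sqrt{\ln N}
\end{equation}
For large $N$, one has $I_+\geq N^{1/3}$ and $\sqrt N\rho_+^{2m}\leq N^{-1/22}$, while $N\rho_+^{3m+2}L^m\to0$.

\subsubsection{Weight of the perturbation in the backward propagator}

Let $\Omega$ be the set of configurations $x$ with $\max_n|x_n|\leq L$ and $f_t^0(x)\geq e^{-C_2I_+}$. By Eq. \ref{f0}, its complement has probability at most $2/N+C/I_+$. Define $V$ by
\begin{equation}
e^{V(X)}=\E\left[1_\Omega(x)\,\frac{k_t(x,X)}{f_t^0(x)}\right]\leq e^{C_2I_+}
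\label{defV}
\end{equation}
The backward propagator of $P$ is a mixture of those of $P_0$ and $P_1$. The weight of the second is at most $2\epsilon f_t^1/f_t^0$, where $f_t^1$ is the forward density of $P_1$. Averaging over $x$, and then using Cauchy-Schwarz with $\epsilon P_1\leq P$, we obtain
\begin{equation}
\TV(B_t,B_t^0)\leq CN^{-1/3}+2\epsilon\int e^VdP_1\leq CN^{-1/3}+2\sqrt\epsilon\left(\int e^{2V}dP\right)^{1/2}
\label{weight}
\end{equation}
It remains to bound the last integral by a constant.

\subsubsection{Smooth upper bound on $V$}

For a single pixel, integration by parts in Eq. \ref{defnu} gives
\begin{equation}
g_t(x)-1=\frac{\kappa}{m!}\left(\frac\rho\sigma\right)^m\int dX\,\chi(X)\,H_m\left(\frac{x-\rho X}{\sigma}\right)k_t(x,X)
\end{equation}
For $|X|\leq1$ and $|x|\leq2L\leq1/\rho$, the kernel $k_t$ and its first two derivatives in $x$ are bounded. So $g_t-1$ and its first two derivatives are at most $C\rho^mL^m$ on $[-2L,2L]$.

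Let $\zeta$ be a fixed smooth function with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Define
\begin{equation}
\varphi(x)=\zeta(x/L)\ln g_t(x),\qquad\hat R=K_te^{-\varphi},\qquad\hat V(X)=\sum_n\ln\hat R(X_n)
\end{equation}
On $\Omega$ one has $1/f_t^0=\prod_ne^{-\varphi(x_n)}$, so that $V\leq\hat V$. The function $\hat R$ takes values in $[\frac23,2]$. The first two derivatives of $e^{-\varphi}$ are at most $C\rho^mL^m$ everywhere, and each derivative of $K_t$ brings a factor $\rho$. Hence
\begin{equation}
\Vert\nabla^2\hat V\Vert\leq C\rho_+^{m+2}L^m\qquad\text{everywhere}
\label{hess}
\end{equation}

The difference $e^{-\varphi}-1/g_t$ is bounded and is supported in $\{|x|>L\}$, which has probability at most $2N^{-2}$. Therefore $\int\hat R\,d\nu=\E[g_te^{-\varphi}]\leq1+CN^{-2}$, and Eq. \ref{Rt} gives $\Vert\hat R'\Vert_2\leq C(\rho^{2m}+N^{-1})$. For the $N$ pixels, this yields
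\begin{equation}
\int e^{\hat V}dP_0\leq2,\qquad\int|\nabla\hat V|^2dP_0\leq\beta^2\qquad\text{with}\quad\beta=CN^{-1/22}
\end{equation}

\subsubsection{Use of the Poincar\'e inequality}

By Markov's inequality, the closed set ${\cal T}=\{e^{\hat V}\leq8,\ |\nabla\hat V|\leq2\beta\}$ has $P_0({\cal T})\geq\frac12$, hence $P({\cal T})\geq\frac14$. Let $r(X)$ be the distance to ${\cal T}$. We combine Eq. \ref{defV} with the Taylor bound on $\hat V$ from the nearest point of ${\cal T}$, using Eq. \ref{hess}. The minimum of two non-negative numbers is at most their geometric mean, so that
\begin{equation}
V\leq\ln8+2\beta r+\min\left(C\rho_+^{m+2}L^mr^2,\ C_2I_+\right)\leq\ln8+\left(2\beta+C\sqrt{N\rho_+^{3m+2}L^m}\right)r
\end{equation}
The coefficient of $r$ tends to zero. The Gromov-Milman bound $P(r>s)\leq Ce^{-cs/\sqrt\lambda}$ then gives $\int e^{2V}dP\leq C$ when $N$ is large in terms of $m$ and $\lambda$.

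Finally, we add to Eq. \ref{weight} the bounds $\TV(B_t^0,P_0)\leq CN^{-1/22}$, from Eq. \ref{chi2}, and $\TV(P_0,P)\leq\epsilon$. This proves Result 2(ii).

\section{Conclusion}
\label{sec_conclusion}

We have studied how far the doubled convergence rate of Eq. \ref{monthus} can be improved uniformly in the number of pixels, for the exact backward Ornstein-Uhlenbeck dynamics and for data in ${\cal M}_m$. The answer depends on the geometry of the data:

(a) For log-concave data, the exponent $2$ becomes $2m$, with the prefactor $\sqrt N$, and neither can be improved. The worst-case reconstruction time is $\frac{\ln N}{4m}+O(1)$. Centering the data reduces it from $\frac14\ln N$ to $\frac18\ln N$, and whitening them reduces it to $\frac1{12}\ln N$.

(b) For $m\geq3$, a dimension-free Poincar\'e inequality does not give the same gain. A change of the data of size $e^{-cN^{1/3}}$ in total variation can keep the matched moments and a bounded Poincar\'e constant, and still delay the reconstruction to $\frac{\ln N}{3m+2}$. For whitened data, the example mixes forward at $\frac16\ln N$ and is reconstructed at $\frac1{11}\ln N$.

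The coefficient $\frac1{3m+2}$ is exact for this example, and Result 2(ii) shows that no other small contamination of $P_0$ with a bounded Poincar\'e constant is slower. We have not determined whether it is the worst case over all distributions of ${\cal M}_m$ with a bounded Poincar\'e constant.

\end{document}
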